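\documentclass[10pt,aps,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\def\coreHD{\textsc{corehd}}
\def\WN{\textsc{weak-neighbor}}
\def\cG{\mathcal{G}}
\def\cD{\mathcal{D}}
\def\E{\mathbb{E}}

\begin{document}

\title{How Far CoreHD Can Be Improved: Myopic Strategies, and Local Decycling
of 4-Regular Graphs of Large Girth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The \coreHD\ algorithm destroys the $k$-core of a network by repeatedly deleting a
node of largest degree from it. Schmidt, Pfister and Zdeborov\'a computed its
performance on random graphs, and we ask how much better one can do. We first prove
that in the configuration model, for every degree sequence and every $k\ge2$,
\coreHD\ is exactly optimal among myopic strategies, which see an edge only after
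removing one of its ends. To decycle a random 4-regular graph such strategies need a
fraction $0.34624$ of the nodes, while counting edges gives the lower bound $1/3$.
Our main result is that a local search closes this gap. In every 4-regular graph with
$N$ nodes and girth $g$ it finds, in time $O(N^2)$, a decycling set of size at most
$N/3+2N/(g-1)$. In a random 4-regular graph it finds one of size $N/3+O(N/\log N)$
with high probability. A randomized version, in which each node looks only to a
distance polynomial in $1/\varepsilon$, deletes an expected fraction at most
$1/3+\varepsilon$ on 4-regular graphs of large girth.
\end{abstract}

\maketitle

\section{Introduction}

Many spreading processes on networks are modelled by letting a node become active
once enough of its neighbors are active. One would like to know how few initially
active nodes can activate the whole network, and how much of the network one has to
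inspect in order to choose them.

If a node of degree $d_v$ needs $d_v-k+1$ active neighbors, the question can be
phrased in terms of the $k$-core, the largest induced subgraph of minimum degree at
least $k$. A set $\cD$ of nodes activates the graph $\cG$ exactly when $\cG-\cD$ has
an empty $k$-core. Such a set is called \emph{contagious}. For $k=2$ the condition
says that $\cG-\cD$ is a forest, and $\cD$ is called a \emph{decycling set}.

A graph with an empty $k$-core is a union of $k-1$ forests. If $\cG$ is $d$-regular
with $N$ nodes and $\cG-\cD$ is a union of $k-1$ forests, then
$dN/2-d|\cD|\le(k-1)(N-|\cD|)$. This gives the \emph{counting bound}~\cite{DR}
\begin{equation}
|\cD|\ge\theta N,\qquad \theta=1-\frac{d}{2\ell},\qquad \ell=d-k+1 .
\label{eq:count}
\end{equation}
For decycling, $\theta=1/4$ when $d=3$ and $\theta=1/3$ when $d=4$.

Bau, Wormald and Zhou~\cite{BWZ} showed that a greedy algorithm attains the value
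$1/4$ on random cubic graphs. Degree four is the first case in which the known greedy
algorithms fall short. The algorithm of~\cite{BWZ} gives $0.3955$, and Hoppen and
Wormald~\cite{HW08} proved this bound for all 4-regular graphs of large girth. They
later gave a general method for carrying such bounds from random regular graphs over
to large girth~\cite{HW18}. Schmidt, Pfister and Zdeborov\'a~\cite{SPZ} analyzed the
\coreHD\ algorithm of~\cite{ZZZ} by differential equations and obtained $0.34624$.
They also proposed the \WN\ heuristic, which inspects the neighbors of a node and
reaches $0.3376$ in simulations. They asked what can be achieved with information up
to a given distance.

It is known that decycling sets of size $N/3+o(N)$ exist in random 4-regular graphs,
as conjectured in~\cite{BWZ} and predicted by the cavity method~\cite{GS}; see
\cite{LM}. This also follows from the decomposition of these graphs into 3-stars,
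proved by Delcourt and Postle~\cite{DP} and extended to other degrees
in~\cite{DGILP}. The proofs in~\cite{DP,DGILP} are moment computations and do not
construct the sets. We know of no earlier efficient algorithm that was proved to
reach $1/3$.

\subsection{Summary of our contribution}

\paragraph{A lower bound for myopic strategies.}
The analysis in~\cite{SPZ} is possible because \coreHD\ never looks at an edge
between two nodes that are still present. We call such strategies myopic. In the
configuration model, for every degree sequence and every $k\ge2$, the number of nodes
deleted by \coreHD\ is stochastically smallest among all myopic strategies
(Theorem~\ref{thm:myopic}). The upper bounds of~\cite{SPZ} are therefore the best
that this class can give.

\paragraph{Asymptotically optimal decycling in degree four.}
We give a deterministic local search that decycles every 4-regular graph of girth $g$
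with at most $N/3+2N/(g-1)$ nodes. With high probability it decycles a random
4-regular graph with $N/3+O(N/\log N)$ nodes (Theorem~\ref{thm:main}).
By~\eqref{eq:count}, the constant $1/3$ cannot be lowered.

\paragraph{Local information suffices.}
On 4-regular graphs of large girth, a randomized rule of radius polynomial in
$1/\varepsilon$ produces a decycling set that contains each node with probability at
most $1/3+\varepsilon$ (Theorem~\ref{thm:local}). For fixed $\varepsilon$ it runs in
linear time, and it also applies to random 4-regular graphs.

\medskip
We prove Theorems~\ref{thm:main} and~\ref{thm:local} for all $d\ge3$ and
$k=\lceil d/2\rceil$, with the requirement that $\cG-\cD$ be a union of $k-1$
forests. The counting bound is approached in all these cases. For $d\ge5$ this
requirement is weaker than an empty $k$-core, so there these two theorems give no
bound on contagious sets.

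Several ingredients have precedents. Optimal myopic algorithms were studied for
random 3-SAT by Achlioptas and Sorkin~\cite{AS}. Splitting a node into nodes of
degree one is a device of Janson~\cite{Janson}, used in~\cite{PH} to compare
non-adaptive attacks on the giant component. Encodings by orientations appear
in~\cite{Zhou,DP}, and reinsertion of deleted nodes in~\cite{BDSZ,SPZ}. Our improving
trees play the role that short augmenting paths play in local algorithms for
matchings~\cite{NO,EL,LN}, and that bounded exchanges play in set packing~\cite{HS}.
The main new step is Lemma~\ref{lem:balance}, which shows that an orientation in
which our search finds no improvement is close to the counting bound.

Section~\ref{sec:myopic} treats myopic strategies and Section~\ref{sec:search} the
local search. The lemmas are proved in the Appendix. We use two standard facts about
fixed degree $d$~\cite{Wormald}. The $d$-regular configuration model is simple with
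probability bounded away from zero, and conditioned on this event it is uniform.
Finite $d$-regular graphs of arbitrarily large girth exist. Implicit constants may
depend on $d$.

\section{The optimality of \coreHD\ among myopic strategies}\label{sec:myopic}

\subsection{Myopic strategies}

Fix $k\ge2$. In the configuration model each node $v$ carries $d_v$ half-edges, and
the half-edges are paired uniformly at random. A loop counts twice in the degree.

A \emph{myopic strategy} knows the degrees but not the pairing. It removes nodes one
at a time until none is left. When a node is removed, the partners of its half-edges
are revealed and these edges are deleted. The choice of the next node may depend on
everything revealed so far and on independent randomness. In particular, it may
depend on all current degrees.

A removal is \emph{free} if the current degree of the node is less than $k$, and
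\emph{paid} otherwise. The \emph{cost} is the number of paid removals. The paid nodes
form a contagious set, because the first node removed from any subgraph of minimum
degree at least $k$ is paid. The \coreHD\ algorithm is the myopic strategy that makes
a free removal whenever it can, and otherwise removes a node of largest current
degree. The \WN\ heuristic is not myopic.

\subsection{Rigorous analysis}

Given what has been revealed, the remaining half-edges are paired uniformly. The
\emph{state} is therefore the partition $\pi$ of the remaining half-edges into nodes.
Let $F_m(\pi)$ be the least probability, over myopic strategies started from $\pi$,
that the cost exceeds $m$. The minimum is attained, since every strategy is a mixture
of finitely many deterministic ones. It depends only on the degrees in $\pi$.

\begin{lem}\label{lem:mono}
(a) If $\pi'$ arises from $\pi$ by splitting off some half-edges as new nodes of
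degree one, then $F_m(\pi')\le F_m(\pi)$.
(b) If $v$ has degree less than $k$ in $\pi$, then some strategy attaining $F_m(\pi)$
starts by removing $v$.
\end{lem}

\begin{proof}
See Appendix~\ref{app:mono}.
\end{proof}

\begin{thm}\label{thm:myopic}
In the configuration model with any degree sequence, for every $k\ge2$, every myopic
strategy $\sigma$ and every integer $m$,
\[
\Pr(\text{cost of \coreHD}>m)\le\Pr(\text{cost of }\sigma>m).
\]
\end{thm}

\begin{proof}
By induction on the number of nodes, it is enough to show that the first move of
\coreHD\ is an optimal first move. If a free removal exists, this is
Lemma~\ref{lem:mono}(b).

Suppose that all degrees are at least $k$. Let $\pi^v$ be the state in which $v$ is
replaced by $d_v$ nodes of degree one. By repeated use of Lemma~\ref{lem:mono}(b), it
is optimal in $\pi^v$ to begin by removing these nodes. This costs nothing and leads
to the same random state as removing $v$ from $\pi$. Hence, if we start from $\pi$
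with $v$ and continue optimally, the cost exceeds $m$ with probability
$F_{m-1}(\pi^v)$.

Let $u$ have largest degree and let $v\ne u$. In $\pi^v$, split $d_u-d_v$ half-edges
off $u$. In place of $u$ and $v$ we now have one node of degree $d_v$ and $d_u$ nodes
of degree one, exactly as in $\pi^u$. Lemma~\ref{lem:mono}(a) gives
$F_{m-1}(\pi^u)\le F_{m-1}(\pi^v)$, so $u$ is an optimal first move.
\end{proof}

\subsection{Evaluating the bound in degree four}

By~\cite[Theorem~1 and Section~II\,E]{SPZ}, the cost of \coreHD\ divided by $N$
converges in probability to the stopping time $t_{\rm s}$ of a system of differential
equations. For $d=4$ and $k=2$ the relevant equations are
\[
\eta_3'=12\,\frac{\eta_4-\eta_3}{\eta_3+\eta_4},\qquad
\eta_4'=-4-\frac{16\,\eta_4}{\eta_3+\eta_4},\qquad \eta_3(0)=0,\quad \eta_4(0)=4,
\]
where $\eta_jN$ counts the half-edges at nodes of degree $j$. They hold until
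$\eta_4=0$. After that $\eta_3'=-12$, and $t_{\rm s}$ is the time at which $\eta_3$
vanishes.

This system can be solved exactly. Put $\chi=\eta_4/4+\eta_3/6$ and
$\rho=\eta_4/(4\chi)$. Both start at $1$, and in the first stage
\[
\chi'=-3,\qquad \chi\rho'=-\frac{3\rho^2-2\rho+3}{3-\rho}.
\]
The value $\chi_*$ of $\chi$ at $\rho=0$ therefore satisfies
\[
\ln\chi_*=-\int_0^1\frac{9-3\rho}{3\rho^2-2\rho+3}\,d\rho
=\frac12\ln\frac43-2\sqrt2\arctan\sqrt2 .
\]
The two stages last $(1-\chi_*)/3$ and $\chi_*/2$, so
\begin{equation}
t_{\rm s}=\frac13+\frac{e^{-2\sqrt2\arctan\sqrt2}}{3\sqrt3}\approx0.34624 ,
\label{eq:ts}
\end{equation}
in agreement with the numerical value in~\cite{SPZ}. Applying
Theorem~\ref{thm:myopic} and conditioning on simplicity gives the following.

\begin{cor}\label{cor:myopic}
For $k=2$, every myopic strategy has cost at least $(t_{\rm s}-o(1))N$ with high
probability on a random 4-regular graph, where $t_{\rm s}$ is given
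by~\eqref{eq:ts}.
\end{cor}

\section{Improving \coreHD\ by reversing trees}\label{sec:search}

From now on $\cG$ is simple and $d$-regular with $d\ge3$, and
\begin{equation}
k=\lceil d/2\rceil,\qquad \ell=d-k+1=\lfloor d/2\rfloor+1,
\qquad\text{so that}\qquad \ell\ge2,\quad d<2\ell\le d+2 .
\label{eq:range}
\end{equation}
The main case is $d=4$, $k=2$, $\ell=3$, $\theta=1/3$.

\subsection{Reduction to an orientation problem}\label{sec:orient}

Orient the edges of $\cG$ and let $i_v$ be the in-degree of $v$. Put
\[
X=\{v: i_v<\ell\}.
\]
Every node outside $X$ has at most $k-1$ outgoing edges. Let it give them distinct
colors from $\{1,\dots,k-1\}$. This colors all edges of $\cG-X$. Each node has at
most one outgoing edge of each color, so the cycles of any one color are directed and
node-disjoint. Deleting $X$ and one node from each monochromatic cycle of $\cG-X$
leaves a union of $k-1$ forests.

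We want nearly all in-degrees to be $0$ or $\ell$. Define the \emph{defect} of $v$ by
$\delta_v=0$ if $i_v=0$ and $\delta_v=|i_v-\ell|$ otherwise, and let
$\Delta=\sum_v\delta_v$. The quantity that the search increases is the \emph{score}
\[
W=\sum_v w(i_v),\qquad
w(i)=\begin{cases}1& i=0,\\ 0& 1\le i\le\ell,\\ \ell-i& i>\ell .\end{cases}
\]
For $d=4$ it is the number of sources minus the number of sinks. We write
$\Gamma=\theta N-W$.

Let $S$ be the number of sources. Let $P$ and $Q$ be the sums of $\delta_v$ over the
nodes with $0<i_v<\ell$ and with $i_v>\ell$, respectively. Summing $\ell-i_v$ over
all nodes gives $\ell S+P-Q=\ell\theta N$. Since $W=S-Q$ and $|X|\le S+P$, we get
\[
\Gamma=\frac P\ell+\Bigl(1-\frac1\ell\Bigr)Q,\qquad
|X|\le\theta N+\Bigl(1-\frac1\ell\Bigr)P+\frac Q\ell .
\]
Moreover $\Delta=P+Q$ and $\delta_v\le d/2$. Hence
\begin{equation}
0\le\Gamma\le\Delta\le\frac{dN}2,\qquad
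|X|\le\theta N+\Bigl(1-\frac1\ell\Bigr)\Delta\le\theta N+\frac d2\,\Gamma .
\label{eq:basic}
\end{equation}

\subsection{Searching for improving trees}

An \emph{improving tree} is a subtree of $\cG$, not necessarily induced, such that
reversing all its edges increases $W$. We look for one by marking edges. Informally,
an edge is \emph{offered} if the side of its tail can absorb its reversal without
loss. It is \emph{requested} if the side of its head can gain from its reversal.

Fix a set $U$ of \emph{frozen} nodes and integers $\tau\ge1$, $h\ge0$, and let
$T=h\tau+1$. We define increasing sets $A_t$ (offered) and $R_t$ (requested) for
$0\le t\le T$, starting from $A_0=R_0=\emptyset$. Let $e$ be an edge directed from
$x$ to $y$. It belongs to $A_{t+1}$ if it belongs to $A_t$, or if $x\notin U$ and one
of the following holds:
\begin{itemize}
\item[(A1)] $0<i_x<\ell$;
\item[(A2)] some edge into $x$ belongs to $A_t$;
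\item[(A3)] $i_x=0$, and some edge out of $x$ other than $e$ belongs to $R_t$.
\end{itemize}
It belongs to $R_{t+1}$ if it belongs to $R_t$, or if $y\notin U$ and one of the
following holds:
\begin{itemize}
\item[(R1)] $i_y>\ell$;
\item[(R2)] some edge out of $y$ belongs to $R_t$;
\item[(R3)] $\tau$ divides $t$, and all edges into $y$ other than $e$ belong to $A_t$.
\end{itemize}
The last condition of (R3) holds vacuously if $i_y=1$. In terms of the deleted set,
(A3) reinserts a deleted node and (R3) creates a new source. The sequential algorithm
uses $\tau=1$. Larger values of $\tau$ keep the trees small, which is needed in
Section~\ref{sec:local}.

For an edge $e$, consider the non-backtracking walks of length $0,\dots,T-1$ that
start at an end of $e$ and do not begin with $e$. Call $e$ \emph{tame} if all these
walks end at different nodes. Two such walks with a common last node yield a closed
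non-backtracking walk of length at most $2T-1$. So all edges are tame if the girth is
at least $2T$. Conversely, an edge on a cycle of length less than $2T$ is not tame,
because the rest of the cycle splits into two such walks.

\begin{algorithm}[H]
\SetAlgoNoLine
\LinesNumbered
\KwData{A $d$-regular graph $\cG$ and an integer $1\le T\le N$}
\KwResult{A set $\cD$ such that $\cG-\cD$ is a union of $k-1$ forests}
Orient $\cG$ arbitrarily, for instance along the order of removal of \coreHD\;
$U\gets$ the ends of the edges that are not tame; $\tau\gets1$\;
\While{$A_T\cap R_T\neq\emptyset$}{
  Trace the rules back from an edge of $A_T\cap R_T$ to an improving tree\;
  Reverse this tree and recompute the sets $A_t$, $R_t$\;
}
$\cD\gets X$ together with one node from each monochromatic cycle of $\cG-X$\;
\caption{Tree reversal.}
\label{alg:tree}
\end{algorithm}

\subsection{Rigorous analysis}

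The first lemma says that an edge which is both offered and requested leads to an
improvement. The second says that if there is no such edge, little is left to
improve.

\begin{lem}\label{lem:tree}
If a tame edge belongs to $A_T\cap R_T$, then tracing the rules back from it gives an
improving tree that avoids $U$ and has at most $2T(d-1)^h$ nodes.
\end{lem}

\begin{proof}
See Appendix~\ref{app:tree}.
\end{proof}

\begin{lem}\label{lem:balance}
Suppose that $A_T\cap R_T=\emptyset$.
\begin{itemize}
\item[(a)] If $\tau=1$, then $\Delta\le dN/(4T)+d|U|$.
\item[(b)] If $h\ge1$ and $\tau=2^h-1$, then $\Delta\le dN/\tau+2d|U|$.
\end{itemize}
\end{lem}

\begin{proof}
See Appendix~\ref{app:balance}.
\end{proof}

\begin{thm}\label{thm:main}
Fix $d\ge3$ and $k=\lceil d/2\rceil$. On a $d$-regular graph,
Algorithm~\ref{alg:tree} runs in time $O(N^2)$ and returns a set $\cD$ such that
$\cG-\cD$ is a union of $k-1$ forests.
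\begin{itemize}
\item[(a)] If $\cG$ has girth $g$ and $T=\lfloor g/2\rfloor$, then
$|\cD|\le\theta N+dN/(g-1)$. For $d=4$ the set $\cD$ is decycling and
\[
|\cD|\le\frac N3+\frac{2N}{g-1}.
\]
\item[(b)] If $\cG$ is a uniformly random $d$-regular graph and
$T=\lfloor\frac14\log_dN\rfloor$, then $|\cD|\le\theta N+O(N/\log N)$ with high
probability.
\end{itemize}
\end{thm}

\begin{proof}
An edge of $A_T\cap R_T$ has both ends outside $U$, so it is tame. By
Lemma~\ref{lem:tree}, each iteration increases the integer $W$. By~\eqref{eq:basic}
there are at most $dN/2$ iterations.

Each iteration takes time $O(N)$. Indeed, after the first round of marking a node
needs to be examined only when one of its edges receives a new mark, and an edge
receives at most two marks. Tameness of an edge can be tested in time $O(N)$ by a
search that stops at the first repeated node. The total time is $O(N^2)$, and the
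output is valid by Section~\ref{sec:orient}.

At termination, Lemma~\ref{lem:balance}(a) and~\eqref{eq:basic} give
\[
|X|\le\theta N+\Bigl(1-\frac1\ell\Bigr)\Bigl(\frac{dN}{4T}+d|U|\Bigr).
\]
The cycles of one color in $\cG-X$ are disjoint, and those of length less than $2T$
meet $U$. Since $k-1\le d/2$,
\begin{equation}
|\cD|\le|X|+(k-1)\Bigl(\frac{N-|X|}{2T}+|U|\Bigr)
\le\theta N+\frac{dN}{2T}+2d|U| .
\label{eq:output}
\end{equation}

(a) Here $U=\emptyset$ and $2T\ge g-1$, which gives the general bound. For $d=4$ we
have $|X|\le N/3+2N/(3T)$. The middle expression in~\eqref{eq:output} is then
increasing in $|X|$, so
\[
|\cD|\le\frac N3+\frac{2N}{3T}+\frac{2N/3}{2T}=\frac N3+\frac NT .
\]

(b) In the configuration model, reveal the walks from the edge containing a given
half-edge, one pair at a time. There are $O(d^T)=O(N^{1/4})$ steps. Each meets an
already visited node with probability $O(N^{-3/4})$. The edge therefore fails to be
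tame with probability $O(N^{-1/2})$, and $\E|U|=O(\sqrt N)$. This remains true after
conditioning on simplicity. By Markov's inequality $|U|\le N^{2/3}$ with high
probability, and~\eqref{eq:output} gives the claim.
\end{proof}

\subsection{A local rule}\label{sec:local}

Give the nodes independent labels, uniform on $[0,1]$. A \emph{local rule of radius
$L$} decides whether $v\in\cD$ as a function of the isomorphism type of the labelled
ball of radius $L$ rooted at $v$. A label can be split into countably many
independent labels. These supply all the random choices and break all the ties below.

We use the following theorem of Ghaffari~\cite[Theorem~1.1]{Ghaffari}. There is a
randomized algorithm, in which the nodes of a graph exchange messages with their
neighbors in rounds, whose selected nodes always form an independent set. If the
degrees are at most $\Lambda\ge2$, then after $O(\log\Lambda+\log(1/\beta))$ rounds
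each node is, with probability at least $1-\beta$, selected or adjacent to a selected
node. We call the other nodes \emph{undecided}.

\begin{thm}\label{thm:local}
Fix $d\ge3$ and $k=\lceil d/2\rceil$. There is a constant $C$ such that for every
$\varepsilon\in(0,1)$ some local rule of radius $L\le C\varepsilon^{-C}$ has the
following properties on every finite or infinite $d$-regular graph $\cG$.
\begin{itemize}
\item[(a)] Almost surely $\cG-\cD$ is a union of $k-1$ forests.
\item[(b)] If the ball of radius $L$ around $v$ is a tree, then
$\Pr(v\in\cD)\le\theta+\varepsilon$.
\end{itemize}
For fixed $\varepsilon$ the rule runs in time $O(N)$ on a graph with $N$ nodes. On a
random $d$-regular graph it gives $|\cD|\le(\theta+\varepsilon+o(1))N$ with high
probability.
\end{thm}

\begin{proof}
Take the least $h$ for which $\tau=2^h-1\ge3d^2/\varepsilon$. Put $T=h\tau+1$,
$s=2T(d-1)^h$ and $M=d^{2s}$. Both $\tau$ and $s$ are bounded by polynomials in
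$1/\varepsilon$. A node lies in at most $M$ subtrees with at most $s$ nodes, since
each of them is traced by a closed walk of length less than $2s$ from that node.

\emph{The rule.} Orient each edge towards its end with the larger label. Then repeat
the following phase $\lceil2ds\ln\tau\rceil$ times. Form the graph whose nodes are
the improving trees with at most $s$ nodes, two of them being adjacent if they
intersect. Its degrees are at most $sM$. Run Ghaffari's algorithm on it with
$\beta=1/(M\tau)$, and reverse all selected trees.

After the last phase, form $X$ and color the edges as in Section~\ref{sec:orient}.
Flag each node independently with probability $1/\tau$. Let $\cD$ consist of $X$, the
flagged nodes, and every node that starts a monochromatic directed walk of $\tau^2$
steps in $\cG-X$ with no flagged node on it. A monochromatic cycle of $\cG-X$ either
has a flagged node or lies entirely in $\cD$. This proves (a).

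A phase has $O(s)$ rounds, and each round passes information over distance $O(s)$ in
$\cG$. The rule thus has radius $L=O(s^3\ln\tau+\tau^2)$, and we may take
$L\ge\max(T,\tau^2)$.

\emph{The density.} The probability in (b) is the same number $p$ for all nodes whose
ball is a tree. We may therefore compute it as $\E|\cD|/N$ on a finite $d$-regular
graph of girth greater than $2L+1$. In this graph all edges are tame.

Condition on the orientation at the start of a phase. Let $Y$ be the number of
selected trees, and let $U$ be the set of nodes lying in a selected or undecided tree.
Then $\E|U|\le s\,\E Y+N/\tau$. Every improving tree with at most $s$ nodes meets
$U$. So Lemma~\ref{lem:tree}, with $U$ frozen, gives $A_T\cap R_T=\emptyset$ for the
orientation at the start of the phase. Lemma~\ref{lem:balance}(b)
and~\eqref{eq:basic} yield
\[
\Gamma\le\frac{dN}\tau+2d\,\E|U|\le\frac{3dN}\tau+2ds\,\E Y .
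\]
The selected trees are node-disjoint, so their gains add up. The value $\Gamma'$
after the phase is thus at most $\Gamma-Y$, and
\[
\E\Gamma'-\frac{3dN}\tau\le\Bigl(1-\frac1{2ds}\Bigr)\Bigl(\Gamma-\frac{3dN}\tau\Bigr).
\]
Initially $\Gamma\le dN/2$. After all phases we therefore have
$\E\Gamma\le4dN/\tau$, and~\eqref{eq:basic} gives $\E|X|\le(\theta+2d^2/\tau)N$.

A node starts at most one walk of $\tau^2$ steps in each color. The nodes of this
walk are distinct because of the girth, so it has no flagged node with probability at
most $(1-1/\tau)^{\tau^2}\le1/\tau$. Altogether
\[
p\le\theta+\frac{2d^2}\tau+\frac1\tau+\frac{k-1}\tau\le\theta+\varepsilon .
\]

\emph{Running time and random graphs.} For fixed $\varepsilon$, each decision takes
bounded time. In a random $d$-regular graph, the exploration in the proof of
Theorem~\ref{thm:main}(b) shows that with high probability all but $o(N)$ balls of
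radius $L$ are trees. Given the graph, decisions at distance more than $2L$ are
independent, so $|\cD|$ has variance $O(N)$. Chebyshev's inequality completes the
proof.
\end{proof}

Since the guarantee holds node by node, it extends to weights and to irregular
graphs.

\begin{cor}
There is a constant $C$ such that the following holds for all $\varepsilon\in(0,1)$.
Every finite graph with maximum degree at most four, girth at least
$C\varepsilon^{-C}$ and nonnegative node weights has a decycling set that carries at
most a fraction $1/3+\varepsilon$ of the total weight.
\end{cor}

\begin{proof}
Attach infinite trees to make the graph 4-regular. This creates no cycles. Apply
Theorem~\ref{thm:local}, restrict $\cD$ to the original nodes, and take the
expectation of its weight.
\end{proof}

\subsection{Comparison with existing results}

Table~\ref{tbl} collects the values for random 4-regular graphs. The whole gap
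between \coreHD\ and the optimum is a consequence of myopia: no myopic strategy
reduces it, and local rules make it arbitrarily small.

\begin{table}[H]
\centering
\begin{tabular}{|l|c|l|}
\hline
method & fraction deleted & status\\
\hline\hline
Bau, Wormald, Zhou~\cite{BWZ,HW08} & $.3955$ & upper bound\\ \hline
\coreHD~\cite{SPZ} & $.34624$ & best myopic value (Corollary~\ref{cor:myopic})\\ \hline
\WN~\cite{SPZ} & $.3376$ & simulation\\ \hline
local rule of radius $L$ & $1/3+O(L^{-c})$ & Theorem~\ref{thm:local}\\ \hline
Algorithm~\ref{alg:tree} & $1/3+O(1/\log N)$ & Theorem~\ref{thm:main}\\ \hline
counting bound & $1/3$ & lower bound~\eqref{eq:count}\\ \hline
\end{tabular}
\caption{Decycling random 4-regular graphs as $N\to\infty$. Here $c>0$ is a
constant.}
\label{tbl}
\end{table}

Our guarantees are asymptotic. The error terms that we prove are not small at the
sizes simulated in~\cite{SPZ}, and we have not tested Algorithm~\ref{alg:tree}
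numerically.

The proof of Lemma~\ref{lem:balance} needs $2\ell\le d+2$. For decycling $\ell=d-1$,
so it applies only when $d\le4$. This agrees with what is known in higher degree. A
random 5-regular graph has, with high probability, no orientation with all in-degrees
in $\{0,4\}$~\cite[Theorem~1.3]{DGILP}. The cavity values for decycling in degrees
$5$, $6$ and $7$ also lie strictly above the counting bound~\cite{GS}.

\section{Conclusion}

In the configuration model, the bounds of Schmidt, Pfister and Zdeborov\'a cannot be
improved by any myopic strategy, for any degree sequence and any $k\ge2$. For
decycling in degree four they can be improved all the way to the counting bound. This
requires only local information, and it holds on every 4-regular graph of large
girth.

Some questions are left open. We have not determined the best rule of a given radius,
nor whether \WN\ can be beaten using nearest neighbors alone. We do not know whether
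the error term $2/(g-1)$ can be replaced by one that is exponentially small in the
girth. It would also be interesting to know how close tree reversal, with a suitable
score, comes to the cavity values for decycling in degrees five and above.

\begin{thebibliography}{99}

\bibitem{DR} P.~A. Dreyer and F.~S. Roberts, Irreversible $k$-threshold processes:
graph-theoretical threshold models of the spread of disease and of opinion,
Discrete Appl. Math. \textbf{157}, 1615 (2009).

\bibitem{BWZ} S.~Bau, N.~C. Wormald and S.~Zhou, Decycling numbers of random regular
graphs, Random Struct. Algorithms \textbf{21}, 397 (2002).

\bibitem{HW08} C.~Hoppen and N.~Wormald, Induced forests in regular graphs with large
girth, Combin. Probab. Comput. \textbf{17}, 389 (2008).

\bibitem{HW18} C.~Hoppen and N.~Wormald, Local algorithms, regular graphs of large
girth, and random regular graphs, Combinatorica \textbf{38}, 619 (2018).

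\bibitem{SPZ} C.~Schmidt, H.~D. Pfister and L.~Zdeborov\'a, On minimal sets to
destroy the $k$-core in random networks, arXiv:1806.03134;
Phys. Rev. E \textbf{99}, 022310 (2019).

\bibitem{ZZZ} L.~Zdeborov\'a, P.~Zhang and H.-J. Zhou, Fast and simple decycling and
dismantling of networks, Sci. Rep. \textbf{6}, 37954 (2016).

\bibitem{GS} A.~Guggiola and G.~Semerjian, Minimal contagious sets in random regular
graphs, J. Stat. Phys. \textbf{158}, 300 (2015).

\bibitem{LM} L.~Lichev and D.~Mitsche, On the decycling number of 4-regular random
graphs, arXiv:2003.00538.

\bibitem{DP} M.~Delcourt and L.~Postle, Random 4-regular graphs have 3-star
decompositions asymptotically almost surely, European J. Combin. \textbf{72}, 97
(2018).

\bibitem{DGILP} M.~Delcourt, C.~Greenhill, M.~Isaev, B.~Lidick\'y and L.~Postle,
Decomposing random regular graphs into stars, arXiv:2308.16037.

\bibitem{AS} D.~Achlioptas and G.~B. Sorkin, Optimal myopic algorithms for random
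3-SAT, Proc. 41st IEEE FOCS (2000).

\bibitem{Janson} S.~Janson, On percolation in random graphs with given vertex
degrees, Electron. J. Probab. \textbf{14}, 86 (2009).

\bibitem{PH} M.~Pandey and R.~van der Hofstad, Connectivity of random graphs after
centrality-based vertex removal, arXiv:2303.16596.

\bibitem{Zhou} H.-J. Zhou, Spin glass approach to the feedback vertex set problem,
Eur. Phys. J. B \textbf{86}, 455 (2013).

\bibitem{BDSZ} A.~Braunstein, L.~Dall'Asta, G.~Semerjian and L.~Zdeborov\'a, Network
dismantling, Proc. Natl. Acad. Sci. USA \textbf{113}, 12368 (2016).

\bibitem{NO} H.~N. Nguyen and K.~Onak, Constant-time approximation algorithms via
local improvements, Proc. 49th IEEE FOCS (2008).

\bibitem{EL} G.~Elek and G.~Lippner, Borel oracles. An analytical approach to
constant-time algorithms, Proc. Amer. Math. Soc. \textbf{138}, 2939 (2010).

\bibitem{LN} R.~Lyons and F.~Nazarov, Perfect matchings as IID factors on
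non-amenable groups, European J. Combin. \textbf{32}, 1115 (2011).

\bibitem{HS} C.~A.~J. Hurkens and A.~Schrijver, On the size of systems of sets every
$t$ of which have an SDR, with an application to the worst-case ratio of heuristics
for packing problems, SIAM J. Discrete Math. \textbf{2}, 68 (1989).

\bibitem{Wormald} N.~C. Wormald, Models of random regular graphs, in \emph{Surveys in
Combinatorics 1999}, London Math. Soc. Lecture Note Ser. \textbf{267}, 239 (1999).

\bibitem{Ghaffari} M.~Ghaffari, An improved distributed algorithm for maximal
independent set, Proc. 27th ACM--SIAM SODA (2016).

\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:mono}}\label{app:mono}

(a) The two states have the same half-edges, so we use the same pairing for both.
Simulate an optimal strategy for $\pi$. Whenever it removes a node, remove all the
pieces of that node in $\pi'$. The same pairs are revealed, so the simulation can
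continue. The pieces that were split off have degree at most $1<k$ and are free. The
remaining piece has current degree at most that of the whole node. The cost in $\pi'$
is thus at most the cost in $\pi$, for every pairing.

(b) Remove $v$, which is free, and then simulate an optimal strategy for $\pi$. Show
it only the pairs that it would have seen by itself. Copy each of its removals,
except that nothing is done when it removes $v$. At all times the removed nodes are
those of the simulation together with $v$. Hence all the pairs that the simulation
needs have been revealed, and no current degree exceeds its value in the simulation.
The cost does not increase. \qed

\subsection{Proof of Lemma~\ref{lem:tree}}\label{app:tree}

Let $e\in A_T\cap R_T$ be tame. The walks in the definition of tameness form two
disjoint rooted trees, one at each end of $e$. For a node $u$ of these trees let
$f_u$ be the edge to its parent, with $f_u=e$ for the two roots. If $u$ has depth at
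most $T-2$, all its other edges lead to children of $u$.

\emph{Claim.} Let $1\le t\le T$ and let $u$ have depth at most $T-t$. Suppose that
either $u$ is the tail of $f_u$ and $f_u\in A_t$, or $u$ is the head of $f_u$ and
$f_u\in R_t$. Then there is a subtree $\mathcal F_u$ rooted at $u$, consisting of $u$
and descendants of $u$ and avoiding $U$, with the following property. Reversing $f_u$
and all edges of $\mathcal F_u$ changes $\sum_{v\in\mathcal F_u}w(i_v)$ by at least
$0$ in the first case and by at least $1$ in the second.

We use induction on $t$. The edge $f_u$ first received the mark in question at some
time $t'+1\le t$, by a rule applied at $u$. In particular $u\notin U$. The rule
invokes a possibly empty set of edges at $u$ other than $f_u$. Each of them either
enters $u$ and lies in $A_{t'}$, or leaves $u$ and lies in $R_{t'}$.

If any edge is invoked, then $t'\ge1$ and $u$ has depth at most $T-2$. Each invoked
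edge then equals $f_z$ for a child $z$ of depth at most $T-t'$, and the induction
hypothesis applies to $z$ and $t'$. Let $\mathcal F_u$ consist of $u$, the invoked
edges and the trees $\mathcal F_z$. These trees are disjoint, so their changes add
up. The six rules give the following changes.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
rule & new in-degree of $u$ & change at $u$ & change in the trees $\mathcal F_z$\\
\hline\hline
(A1) & $i_u+1\le\ell$ & $0$ & $0$\\ \hline
(A2) & $i_u$ & $0$ & $\ge0$\\ \hline
(A3) & $2\le\ell$ & $-1$ & $\ge1$\\ \hline
(R1) & $i_u-1\ge\ell$ & $1$ & $0$\\ \hline
(R2) & $i_u$ & $0$ & $\ge1$\\ \hline
(R3) & $0$ & $\ge1$ & $\ge0$\\ \hline
\end{tabular}
\end{center}
This proves the claim.

Apply the claim with $t=T$ at both ends of $e$. The two subtrees, joined by $e$, form
a tree that avoids $U$ and whose reversal increases $W$ by at least $1$.

A node of this tree has more than one child only if it uses (R3) with
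$t'\in\{\tau,2\tau,\dots,h\tau\}$. The times $t'$ decrease strictly along each path
from a root, so such a path contains at most $h$ nodes with more than one child. Each
of the two subtrees therefore has at most $(d-1)^h$ leaves, and at most $T(d-1)^h$
nodes. \qed

\subsection{Proof of Lemma~\ref{lem:balance}}\label{app:balance}

Write $\mathrm{In}(v)$ and $\mathrm{Out}(v)$ for the sets of edges entering and
leaving $v$. Let $\lambda\in\{1,2\}$. For $0\le t<T$ define the \emph{balance}
\[
B_t(v)=|\mathrm{Out}(v)\cap A_{t+1}|-|\mathrm{In}(v)\cap A_t|
+\lambda\bigl(|\mathrm{In}(v)\cap R_{t+1}|-|\mathrm{Out}(v)\cap R_t|\bigr).
\]
With $\Phi_t=|A_t|+\lambda|R_t|$ we have $\sum_vB_t(v)=\Phi_{t+1}-\Phi_t$. Since
$A_T$ and $R_T$ are disjoint, $0\le\Phi_t\le\lambda dN/2$.

Call $v$ \emph{ripe} at time $t$ if $v\notin U$, $i_v\ge1$, and at least $i_v-1$
edges of $\mathrm{In}(v)$ lie in $A_t$. Let $z_t(v)\in\{0,1\}$ indicate this, and let
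$Z_t=\sum_vz_t(v)$. Both are nondecreasing in $t$. Let $\bar t$ be the largest
multiple of $\tau$ not exceeding $t$. We claim that every $v\notin U$ satisfies
\begin{equation}
B_t(v)\ge2\delta_v-z_t(v)+\lambda z_{\bar t}(v).
\label{eq:node}
\end{equation}

Put $i=i_v$, $a=|\mathrm{In}(v)\cap A_t|$ and $r=|\mathrm{Out}(v)\cap R_t|$. In each
case below we use that no edge is both offered and requested.

\emph{Case 1: $i=0$.} The right side of~\eqref{eq:node} is zero, and $a=0$. If
$r\ge2$, rule (A3) would put all edges at $v$ into $A_{t+1}$, including requested
ones. So $r\le1$. If $r=0$, then $B_t(v)\ge0$. If $r=1$, rule (A3) gives
$B_t(v)\ge d-1-\lambda\ge0$.

\emph{Case 2: $i>\ell$, or $i=\ell$ and $r\ge1$.} By (R1) or (R2) we have
$\mathrm{In}(v)\subseteq R_{t+1}$, so $a=0$. As $i\ge2$, the node is not ripe at time
$t$ or $\bar t$. Since $d<2\ell\le2i$,
\[
B_t(v)\ge\lambda\bigl(i-(d-i)\bigr)\ge2i-d\ge2(i-\ell)=2\delta_v .
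\]

\emph{Case 3: $i=\ell$ and $a=r=0$.} Again $v$ is not ripe, and
$B_t(v)\ge0=2\delta_v$.

\emph{Case 4: $0<i<\ell$, or $i=\ell$ and $a\ge1$.} By (A1) or (A2) we have
$\mathrm{Out}(v)\subseteq A_{t+1}$, so $r=0$. If $a=i$, rule (R3) at time
$h\tau\ge t$ would put the offered edges of $\mathrm{In}(v)$ into $R_T$. So
$a\le i-1$, and therefore $a\le i-2+z_t(v)$. If $v$ is ripe at time $\bar t$, rule
(R3) puts an edge of $\mathrm{In}(v)$ into $R_{\bar t+1}\subseteq R_{t+1}$. Hence
\[
B_t(v)\ge(d-i)-(i-2)-z_t(v)+\lambda z_{\bar t}(v).
\]
By~\eqref{eq:range}, $d+2-2i\ge2(\ell-i)=2\delta_v$. This completes the proof
of~\eqref{eq:node}.

For $v\in U$ we use $B_t(v)\ge-\lambda d\ge2\delta_v-(\lambda+1)d$. Summing over all
nodes gives
\begin{equation}
\Phi_{t+1}-\Phi_t\ge2\Delta-(\lambda+1)d|U|-Z_t+\lambda Z_{\bar t}
\qquad(0\le t<T).
\label{eq:sum}
\end{equation}

(a) Take $\lambda=1$. Since $\tau=1$ we have $\bar t=t$, and the last two terms
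of~\eqref{eq:sum} cancel. Summing over $0\le t<T$ gives
$dN/2\ge T(2\Delta-2d|U|)$, as required.

(b) Take $\lambda=2$ and put $\xi=2\Delta-3d|U|-dN/\tau$. For $0\le j<h$, average
\eqref{eq:sum} over $j\tau\le t<(j+1)\tau$. The average of the left side is at most
$dN/\tau$. In this range $\bar t=j\tau$ and $Z_t\le Z_{(j+1)\tau}$. Therefore
\[
Z_{(j+1)\tau}\ge2Z_{j\tau}+\xi .
\]
Since $Z_0\ge0$, induction gives $N\ge Z_{h\tau}\ge(2^h-1)\xi=\tau\xi$. Thus
$2\Delta\le(d+1)N/\tau+3d|U|$, which implies (b). \qed

\end{document}
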